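\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\epsp}{\varepsilon_{\mathrm{prop}}}
\newcommand{\KL}{\operatorname{KL}}

\title{Sharp Rate Separations for Proper Agnostic Direct Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

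\begin{document}
\maketitle

\begin{abstract}
More, Das, and Gupta~\cite{MDG26} found two classes with agnostic learning rate $n^{-1/2}$ whose $r$-fold direct sums have rates $n^{-1/2}$ and $\sqrt{r/n}$. Their learning rules are proper. We determine how large such a separation can be for proper rules. We construct a class of rate $n^{-1/2}$ whose $r$-fold direct sum has rate $(r/\sqrt n)\log(e\sqrt n/r)$ for all $2\leq r\leq\sqrt n$, and we prove that no class of rate $n^{-1/2}$ does worse. Thus two factors already change the dependence on $n$. At a fixed sample size, excess risk $\eta$ can become $\sqrt{r\eta}$, and this too is the worst case. Finally, every rate $r^\beta/\sqrt n$ with $1/2<\beta<1$ occurs.
\end{abstract}

\section{Introduction}

The $r$-fold direct sum $C^r$ of a concept class $C\subseteq\Y^{\X}$ consists of the functions
\[
  (c_1\otimes\cdots\otimes c_r)(x_1,\ldots,x_r)=\bigl(c_1(x_1),\ldots,c_r(x_r)\bigr),
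  \qquad c_i\in C.
\]
Hanneke, Moran, and Waknine~\cite{HMW24} posed the problem of relating the learning curves of $C^r$ and $C$. In the realizable case, a union bound shows that the error grows by a factor of at most $r$. They observed that this argument does not apply to excess risk. More, Das, and Gupta~\cite{MDG26} then gave two classes with agnostic rate $n^{-1/2}$ whose direct sums differ in rate by a factor of $\sqrt r$.

For unrestricted learning rules there is little room to enlarge this factor. The realizable sample complexity is proportional to the DS dimension~\cite{Pab26}, so by the union bound $C^r$ has DS dimension $O(r)$ for every fixed learnable $C$. The bounds of~\cite{CEH25,Pab26} then give agnostic rate at most $\sqrt{r/n}$, up to logarithms.

The upper bounds of~\cite{MDG26} use empirical risk minimization, so their separation also holds for \emph{proper} rules, which must output a member of the class. We show that for proper rules it can be improved substantially, and we find the limit up to universal constants. The factor $\sqrt r$ becomes $r\log(e\sqrt n/r)$. In particular, the agnostic analogue of the union bound is false for proper rules, even for $r=2$ and even up to a constant that depends on the class. At a single sample size, the failure can be polynomial in $n$.

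We know of no earlier results on proper agnostic direct sums beyond those implicit in~\cite{MDG26}. Daniely and Shalev-Shwartz~\cite{DS14} showed that proper multiclass rules can be much weaker than improper ones; see also~\cite{AHV25}. From~\cite{DSBS15,DS14} we take the device of giving each concept a label of its own. Bounding a learning curve by counting the concepts at each level of risk goes back at least to~\cite{HKST96}. Our matching upper bounds run a realizable learner on many subsamples, an idea from the agnostic-to-realizable reductions of Hopkins, Kane, Lovett, and Mahajan~\cite{HKLM24} and Hanneke, Meng, and Shaeiri~\cite{HMS25}. They select among the outputs by PAC-Bayesian chaining, due to Audibert and Bousquet~\cite{AB07}.

\section{Preliminaries}\label{sec:prelim}

Domains, label spaces, and classes are nonempty and countable, so no questions of measurability arise. For a distribution $D$ on $\X\times\Y$, let
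\[
  L_D(h)=\Prb_{(x,y)\sim D}\bigl(h(x)\neq y\bigr),
  \qquad L_D(C)=\inf_{c\in C}L_D(c).
\]
For $C^r$, a prediction is wrong as soon as one coordinate is wrong. We call $D$ realizable if $L_D(c)=0$ for some $c\in C$. Learning rules may be randomized, and $L_{D,n}(A)$ is the expected loss of the rule $A$ on $n$ independent examples from $D$. A rule is proper for $C$ if all its outputs lie in $C$. The proper agnostic learning curve is
\[
  \epsp(n\mid C)=\inf_{A\text{ proper}}\ \sup_D\bigl(L_{D,n}(A)-L_D(C)\bigr).
\]
It is nonincreasing in $n$. Also, $\epsp(n\mid C^r)$ is nondecreasing in $r$, because an extra factor can be given a fixed example $(x,c(x))$.

We write $f\lesssim g$ if $f\leq Kg$ for a universal constant $K$, and $f\asymp g$ if also $g\lesssim f$. A subscript indicates a parameter on which the constant may depend. We write $[M]=\{1,\ldots,M\}$, and $\widehat D$ for the empirical distribution of $m$ independent examples from $D$.

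Besides the inequalities of Hoeffding and Bernstein, we need four standard facts; see~\cite{BLM13,Tsy09}. First, bounding a supremum by a Euclidean norm, as in~\cite[Proposition~1]{MDG26}, gives for any events $F_1,F_2,\ldots$
\begin{equation}\label{eq:l2}
  \E\sup_i|\widehat D(F_i)-D(F_i)|\leq\Bigl(\frac1m\sum_iD(F_i)\Bigr)^{1/2}.
\end{equation}
Second, for $N$ events of probability at most $v$,
\begin{equation}\label{eq:max}
  \E\max_{i\leq N}|\widehat D(F_i)-D(F_i)|\lesssim\sqrt{\frac{v\log(2N)}m}+\frac{\log(2N)}m.
\end{equation}
Third, the Donsker--Varadhan inequality says that, for distributions $\rho,\pi$ and a function $f$ on a finite set,
\begin{equation}\label{eq:dv}
  \E_\rho f-\KL(\rho\|\pi)\leq\log\E_\pi e^f.
\end{equation}
The fourth fact follows from Fano's inequality when $d\geq2$, and from the inequalities of Le Cam and Pinsker when $d=1$.

\begin{lemma}[{\cite[Chapter~2]{Tsy09}}]\label{lem:fano}
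Let $d\geq1$ be an integer, and let $P_1,\ldots,P_{2^d}$ satisfy $\KL(P_i\|P_j)\leq d/8$ for all $i,j$. If $\theta$ is uniform on $[2^d]$, then every estimator of $\theta$ from an observation of $P_\theta$ errs with probability at least $1/4$.
\end{lemma}

We bound divergences using $\KL(P\|Q)\leq\sum_z(P(z)-Q(z))^2/Q(z)$. The usual two-point argument, at an input where two concepts differ, gives
\begin{equation}\label{eq:two-point}
  \epsp(n\mid C)\gtrsim n^{-1/2}\qquad\text{whenever }|C|\geq2.
\end{equation}

\section{Main results}\label{sec:main}

Define $\Psi(t)=t\log(e/t)$ for $0<t\leq1$, and $\Psi(t)=1$ for $t>1$.

\begin{theorem}[Largest rate separation]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] There is a class $\cH$ such that, for all $n\geq1$ and $r\geq2$,
\[
  \epsp(n\mid\cH)\asymp\frac1{\sqrt n},
  \qquad
  \epsp(n\mid\cH^r)\asymp\Psi\Bigl(\frac r{\sqrt n}\Bigr).
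\]
\item[(b)] If $a\geq1$ and $\epsp(n\mid C)\leq a/\sqrt n$ for all $n\geq1$, then $\epsp(n\mid C^r)\lesssim\Psi(ar/\sqrt n)$ for all $n,r\geq1$.
\end{enumerate}
\end{theorem}

In particular, $\cH^2$ has rate $(\log n)/\sqrt n$. Part~(b) assumes a bound on the entire curve of $C$. The next theorem says what follows from a single value of that curve.

\begin{theorem}[Largest separation at one sample size]\label{thm:sqrt}
\leavevmode
\begin{enumerate}
\item[(a)] For every $n\geq2$ and $\sqrt{(\log n)/n}\leq\eta\leq1$, there is a finite class $C$ such that, for all $r\geq2$,
\[
  \epsp(n\mid C)\lesssim\eta,
  \qquad
  \epsp(n\mid C^r)\gtrsim\min\{1,\sqrt{r\eta}\}.
\]
\item[(b)] Every class $C$ satisfies $\epsp(n\mid C^r)\lesssim\sqrt{r\,\epsp(n\mid C)}$ for all $n,r\geq1$.
\end{enumerate}
\end{theorem}

For example, passing from $C$ to $C^2$ can raise the excess risk from $((\log n)/n)^{1/2}$ to $((\log n)/n)^{1/4}$. The last theorem fills the range between the exponent $1/2$ of $r$ in~\cite{MDG26} and the exponent $1$ in Theorem~\ref{thm:main}.

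\begin{theorem}[Intermediate exponents]\label{thm:exponents}
For every $1/2<\beta<1$, there is a class $\cH_\beta$ such that, for all $n,r\geq1$,
\[
  \epsp(n\mid\cH_\beta^r)\asymp_\beta\min\Bigl\{1,\frac{r^\beta}{\sqrt n}\Bigr\}.
\]
\end{theorem}

The examples encode the task of finding a set of least measure in a given family. Their main ingredient is a pair of families with a large common core. Under every measure, each family has few nearly optimal members, which makes one factor easy. With two factors the learner must minimize the measure of a union. It then pays to choose the same core set twice, and exponentially many choices are nearly tied. One such pair proves Theorem~\ref{thm:sqrt}(a). For Theorem~\ref{thm:main}(a) we combine pairs at many scales. Their costs form a geometric series for one factor, but are all equal for two.

We give these constructions first. The general upper bounds are proved in Section~\ref{sec:upper}, and Theorem~\ref{thm:exponents} in Section~\ref{sec:exponents}.

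\subsection{Classes defined by error sets}

Let $\cE$ be a finite family of subsets of $\X$. Take a common label $*$ and a distinct private label $y_E$ for each $E\in\cE$. Define
\[
  C(\cE)=\{h_E:E\in\cE\},
  \qquad
  h_E(x)=\begin{cases}y_E,&x\in E,\\ *,&x\notin E.\end{cases}
\]
The space $\Y$ may contain other labels as well. Given $D$, put
\[
  P(E)=D(E\times\{*\}),\qquad b_E=D(E\times\{y_E\}),\qquad R(E)=P(E)-b_E.
\]
Then $\sum_Eb_E\leq1$ and $L_D(h_E)=1-P(\X)+R(E)$, so the learner must minimize $R$. We mark empirical versions with a hat and write $\Delta=P-\widehat P$.

Let $\cS$ consist of the at most $m$ sets whose private labels occur in a sample of size $m$. Every random $E'\in\cE$ satisfies
\begin{equation}\label{eq:seen}
  \E\min_{\cS\cup\{E'\}}R-\min_{\cE}R\leq\E P(E')-\min_{\cE}P+\frac1m.
\end{equation}
Indeed, let $E_*$ minimize $R$. If $E_*\in\cS$, nothing is lost. Otherwise $R(E')-R(E_*)\leq P(E')-\min P+b_{E_*}$, and $b_{E_*}\Prb(E_*\notin\cS)\leq b_{E_*}(1-b_{E_*})^m\leq1/m$.

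The next lemma bounds the cost of choosing among candidates. A maximum over the empty set is zero.

\begin{lemma}\label{lem:select}
Let $V=V_0\cup V_1\subseteq\cE$ be nonempty. Suppose that $u\geq0$ and $\Lambda\geq1$ satisfy $\min_VR\leq u$ and $\log(1+|V_1|)\leq\Lambda$. If $\widehat E$ minimizes $\widehat R$ over $V$, then
\[
  \E R(\widehat E)-\min_VR\lesssim\frac1{\sqrt m}+\sqrt{\frac{u\Lambda}m}+\frac\Lambda m+\E\max_{E\in V_0}|\Delta(E)|.
\]
\end{lemma}

\begin{proof}
Let $E_*$ minimize $R$ over $V$, and put $t=R(\widehat E)-R(E_*)\geq0$. Then
\[
  t\leq\Delta(\widehat E)+|\Delta(E_*)|+2\max_E|\widehat b_E-b_E|.
\]
By~\eqref{eq:l2}, the last two terms have expectation $O(m^{-1/2})$. So does $\max_W|\Delta|$, where $W=\{E\in V_1:P(E)\leq2b_E\}$.

Fix $0<\lambda\leq1/4$. Since $e^{-\lambda}\leq1-\lambda+\lambda^2$, every $E$ satisfies $\E\exp(\lambda m(\Delta(E)-\lambda P(E)))\leq1$. Hence $\xi=\max_{E\in V_1}(\Delta(E)-\lambda P(E))_+$ has expectation at most $\Lambda/(\lambda m)$. If $\widehat E\in V_1\setminus W$, then $P(\widehat E)\leq2R(\widehat E)\leq2(t+u)$. In all cases, therefore,
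\[
  \Delta(\widehat E)\leq\max_{V_0}|\Delta|+\max_W|\Delta|+\xi+\frac t2+2\lambda u.
\]
Absorb $t/2$, take expectations, and set $\lambda=\min\{1/4,\sqrt{\Lambda/(um)}\}$.
\end{proof}

We write $\bigsqcup_iC_i$ for the union of countably many classes on a common domain, after making their label sets pairwise disjoint.

\begin{lemma}\label{lem:union}
For all $m\geq1$, we have $\epsp(2m\mid\bigsqcup_iC_i)\leq\sup_i\epsp(m\mid C_i)+2/\sqrt m$.
\end{lemma}

\begin{proof}
Use the first $m$ examples to learn $h_i\in C_i$ for every $i$, and output the $h_i$ with the least loss on the other $m$. The events $\{(x,y):h_i(x)=y\}$ are disjoint. By~\eqref{eq:l2}, the selection costs at most $2/\sqrt m$ in expectation.
\end{proof}

\subsection{Two families with a common core}

\begin{lemma}\label{lem:families}
There are universal constants $d_0,K\geq10$ with the following property. For every integer $d\geq d_0$ and $M=d^5$, there are families $\cE^1,\cE^2$ of at most $2^{d+1}$ subsets of $[M]$ each, both containing the distinct sets $B_1,\ldots,B_{2^d}$, such that:
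\begin{enumerate}
\item[(i)] If $\sigma\in\{1,2\}$, $P$ is a finite measure on $[M]$, and $v_*=\min_{\cE^\sigma}P$, then every positive $v\geq v_*$ satisfies
\[
  \log\bigl|\{E\in\cE^\sigma:P(E)\leq v\}\bigr|\leq K\Bigl(\log d+d\,\frac{v-v_*}v\Bigr).
\]
\item[(ii)] For $\theta\in[2^d]$ and $d^{-3/2}\leq\alpha\leq1/10$, define the measure $Q_{\theta,\alpha}(z)=(1-\alpha\one\{z\in B_\theta\})/M$ on $[M]$. Every pair $(E,E')\in\cE^1\times\cE^2$ other than $(B_\theta,B_\theta)$ satisfies
\[
  Q_{\theta,\alpha}(E\cup E')\geq Q_{\theta,\alpha}(B_\theta)+\alpha/8.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta=e^{-1/(5d)}$. For $0\leq\ell\leq d$, a random set of level $\ell$ contains each point independently with probability $\zeta^\ell/2\in[0.4,0.5]$. Each family receives $2^{d-\ell}$ random sets of level $\ell$. The sets of level zero are shared and are called $B_1,\ldots,B_{2^d}$. Apart from this sharing, all draws are independent. We show that each property holds with probability tending to one as $d\to\infty$.

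We start with~(ii). There are at most $9\cdot4^d$ pairs of draws $E,E'$, including those in which a draw is repeated. By Hoeffding's inequality, with probability at least $1-18\cdot4^de^{-2d}$, every ratio $|E\cup E'|/M$ is within $d^{-2}$ of its mean. Each set then has density at most $0.51$, while the union of two different draws has density at least $0.63$. So the sets are distinct, and two different draws satisfy
\[
  Q_{\theta,\alpha}(E\cup E')\geq0.9\cdot0.63\geq Q_{\theta,\alpha}(B_\theta)+0.05.
\]
The remaining case is $E=E'=B_i$ with $i\neq\theta$. For large $d$,
\[
  Q_{\theta,\alpha}(B_i)-Q_{\theta,\alpha}(B_\theta)
  =\frac{|B_i|-|B_\theta|+\alpha(|B_i\cup B_\theta|-|B_i|)}M
  \geq\frac\alpha4-\frac3{d^2}\geq\frac\alpha8.
\]

For~(i), identify sets with points of $\{0,1\}^M$. Halfspaces have VC dimension $M+1$, so by the Sauer--Shelah lemma they cut out at most $2^{(M+1)^2}$ subsets $T$ of this cube. Fix $\sigma$. Let $N_\ell(T)$ count the sets of level $\ell$ in $\cE^\sigma\cap T$, and let $\mu_\ell(T)=\E N_\ell(T)$. Put $F=2(M+1)^2$. A binomial variable $N$ with mean $\mu$ satisfies $\Prb(N>2\mu+F)\leq e^{-F}$ and $\Prb(N=0)\leq e^{-\mu}$. By a union bound, with probability tending to one, all $T$ and $\ell$ satisfy
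\begin{equation}\label{eq:counts}
  N_\ell(T)\leq2\mu_\ell(T)+F,
  \qquad\text{and}\qquad
  N_\ell(T)=0\ \Longrightarrow\ \mu_\ell(T)\leq F.
\end{equation}
Assume~\eqref{eq:counts}, and let $P$ and $v$ be arbitrary. If $v\geq2v_*$, then~(i) follows from $|\cE^\sigma|\leq2^{d+1}$. Otherwise put $T=\{E:P(E)\leq v\}$, $T'=\{E:P(E)<v_*\}$, and
\[
  k=1+\lceil5d\log(v/v_*)\rceil\leq2+10d\,\frac{v-v_*}v.
\]
Suppose that $\ell+k\leq d$. Retaining each point of a random set of level $\ell$ with probability $\zeta^k$ gives a random set of level $\ell+k$. If the original set lies in $T$, the retained set has expected measure at most $\zeta^kv\leq\zeta v_*$. By Markov's inequality, it lies in $T'$ with probability at least $1-\zeta\geq1/(10d)$. No member of $\cE^\sigma$ lies in $T'$, so~\eqref{eq:counts} gives
\[
  \mu_\ell(T)\leq10d\,2^k\mu_{\ell+k}(T')\leq10d\,2^kF.
\]
If $\ell+k>d$, then $\mu_\ell(T)\leq2^{d-\ell}\leq2^k$. Applying~\eqref{eq:counts} again and summing over $\ell$, we obtain $|\cE^\sigma\cap T|\leq21d(d+1)F\,2^k$. This proves~(i).
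\end{proof}

\begin{lemma}\label{lem:fast}
Let $D$ be a distribution, let $P=D(\,\cdot\times\{*\})$, and let $v_*=\min_{\cE^\sigma}P$. If $\widehat E$ minimizes $\widehat P$ over $\cE^\sigma$, then
\[
  \E P(\widehat E)-v_*\lesssim\frac dm+\sqrt{\frac{v_*\log d}m}.
\]
\end{lemma}

\begin{proof}
Let $P(E_*)=v_*$. Fix $t\geq20Kd/m$, and put $v=v_*+2t$. If $t<P(E)-v_*\leq2t$, Bernstein's inequality with variance bound $2v$ gives $\Prb(\widehat P(E)\leq\widehat P(E_*))\leq e^{-mt^2/(5v)}$. By Lemma~\ref{lem:families}(i),
\[
  \Prb\bigl(t<P(\widehat E)-v_*\leq2t\bigr)
  \leq d^K\exp\Bigl(\frac{2Kdt}v-\frac{mt^2}{5v}\Bigr)\leq d^Ke^{-\phi(t)},
  \qquad \phi(t)=\frac{mt^2}{10(v_*+2t)}.
\]
Let $t_0$ be a sufficiently large universal multiple of the claimed bound, so that $t_0\geq20Kd/m$ and $\phi(t_0)\geq K\log d+1$. Since $\phi(2^it_0)\geq2^i\phi(t_0)$, the probability above is at most $e^{-2^i}$ for $t=2^it_0$. The expected excess is thus at most $t_0+\sum_{i\geq0}2^{i+1}t_0e^{-2^i}\lesssim t_0$.
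\end{proof}

\subsection{Direct sums of the single-scale class}

All our direct-sum lower bounds use the following variant of Assouad's method.

\begin{lemma}\label{lem:lower}
Let $G$ be a class, let $n,q\geq1$, and let $I$ be finite. For $k\in I$, let $d_k\geq1$ be integers and let $\delta_k\geq0$ satisfy $\sum_k\delta_k\leq1/q$. Put $\Theta=\prod_{k\in I}[2^{d_k}]$. Suppose that there are distributions $D_\theta$ and concepts $c_\theta\in G$ for $\theta\in\Theta$, and a map $\widehat\theta:G\to\Theta$, such that:
\begin{enumerate}
\item[(i)] $L_{D_\theta}(c_\theta)\leq1/(2q)$;
\item[(ii)] $L_{D_\theta}(c)\geq L_{D_\theta}(c_\theta)+\sum_k\delta_k\one\{\widehat\theta_k(c)\neq\theta_k\}$ for all $c\in G$;
\item[(iii)] $n\KL(D_\theta\|D_{\theta'})\leq d_k/8$ whenever $\theta$ and $\theta'$ differ only in coordinate $k$.
\end{enumerate}
Then $\epsp(n\mid G^q)\geq\frac q{16}\sum_k\delta_k$.
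\end{lemma}

\begin{proof}
Draw $\theta^1,\ldots,\theta^q$ independently and uniformly from $\Theta$, and use the product of the distributions $D_{\theta^i}$. Let the output be $c_1\otimes\cdots\otimes c_q$. Put
\[
  \ell_i=L_{D_{\theta^i}}(c_{\theta^i}),
  \qquad
  t_i=\sum_k\delta_k\one\{\widehat\theta_k(c_i)\neq\theta^i_k\}.
\]
By~(ii), the output is correct with probability at most $\prod_i(1-\ell_i)(1-t_i)$. By~(i) and $\sum_it_i\leq1$, its excess risk is at least
\[
  \prod_i(1-\ell_i)\cdot\Bigl(1-\prod_i(1-t_i)\Bigr)\geq\frac14\sum_it_i.
\]
Condition on all parameters other than $\theta^i_k$. By~(iii) and Lemma~\ref{lem:fano}, $\Prb(\widehat\theta_k(c_i)\neq\theta^i_k)\geq1/4$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}(a)]
Put $d=\max\{d_0,\lceil\eta n\rceil\}$, so that $d\asymp\eta n$ and $d^2\geq n$. On the domain $[M]\cup\{x_0\}$, let
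\[
  C=C(\cE^1)\sqcup C(\cE^2),
\]
with common labels $*_1$ and $*_2$.

To learn $C(\cE^\sigma)$, use $m$ examples to compute $\cS$ and the set $\widehat E$ of Lemma~\ref{lem:fast}. Then minimize the empirical risk over $\cS\cup\{\widehat E\}$ on $m$ new examples. By~\eqref{eq:seen} and Lemma~\ref{lem:select} with $u=1$ and $V_0=\emptyset$, the excess risk is $O(d/m+\sqrt{\log(dm)/m})$. Lemma~\ref{lem:union} with this bound and $m=\lfloor n/4\rfloor$ gives $\epsp(n\mid C)\lesssim\eta$. The case $n<4$ is trivial.

For the lower bound, apply Lemma~\ref{lem:lower} with $G=C^2$, $q=\lfloor r/2\rfloor$, and a single coordinate $\theta\in[2^d]$. Put
\[
  w=\frac1{2q},\qquad
  \alpha=\frac1{10}\min\Bigl\{1,\sqrt{\frac d{wn}}\Bigr\},\qquad
  \delta=\frac{w\alpha}8.
\]
Then $\alpha\geq d^{-1/2}/10\geq d^{-3/2}$. Let $P_\theta$ equal $wQ_{\theta,\alpha}$ on $[M]$ and put its remaining mass on $x_0$. Let $D_\theta$ be the law of $((x,x),(*_1,*_2))$ for $x\sim P_\theta$. A concept $h_E\otimes h_{E'}\in C(\cE^1)\otimes C(\cE^2)$ has loss $P_\theta(E\cup E')$. Every other member of $C^2$ has loss one.

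Let $c_\theta$ correspond to the pair $(B_\theta,B_\theta)$. Set $\widehat\theta(c_\theta)=\theta$, and define $\widehat\theta$ arbitrarily elsewhere. Condition~(i) holds by the choice of $w$, and~(ii) follows from Lemma~\ref{lem:families}(ii). Since $P_{\theta'}(x_0)\geq1/4$ and $w\leq1/2$,
\begin{equation}\label{eq:kl}
  \KL(D_\theta\|D_{\theta'})\leq\frac{w\alpha^2}{1-\alpha}+4w^2\alpha^2\leq4w\alpha^2,
\end{equation}
which gives~(iii). Hence $\epsp(n\mid C^r)\geq q\delta/16=\alpha/256\gtrsim\min\{1,\sqrt{r\eta}\}$.
\end{proof}

\subsection{Direct sums of the multiscale class}

Fix an integer $s_0\geq11$ with $2^{s_0}\geq d_0$. For each $k\geq s_0$, apply Lemma~\ref{lem:families} with $d=2^k$ to obtain families $\cE^1_k,\cE^2_k$ on a set $X_k$, with core sets $B_{k,i}$. The domain is the disjoint union of $\{x_0\}$, $\N$, and all the $X_k$. Let $\cT_k$ consist of the $2^k$ residue classes modulo $2^k$ in $\N$. For $s\geq s_0$ and $\sigma\in\{1,2\}$, define
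\[
  \cW^\sigma_s=\Bigl\{\,\bigcup_{k=s}^{2s}E_k\ :\ E_k\in\cE^\sigma_k\cup\cT_k\Bigr\},
  \qquad
  \cH=\bigsqcup_{s,\sigma}C(\cW^\sigma_s).
\]
Denote the common label of $C(\cW^\sigma_s)$ by $*_{s,\sigma}$. The residue classes allow a learner to skip scale $k$ at a cost of at most $2^{-k}$.

\begin{proposition}\label{prop:single}
For all $n\geq1$, we have $\epsp(n\mid\cH)\asymp n^{-1/2}$.
\end{proposition}

\begin{proof}
The lower bound is~\eqref{eq:two-point}. By Lemma~\ref{lem:union}, it suffices to learn each $C(\cW^\sigma_s)$ from $2m$ examples with excess risk $O(m^{-1/2})$, uniformly in $s$ and $\sigma$. Fix $s,\sigma,D$, and write $\cW=\cW^\sigma_s$ and $\cE_k=\cE^\sigma_k$. Put
\[
  P_*=\min_{\cW}P,\qquad v_k=\min_{\cE_k}P,\qquad u=2^{1-s}.
\]
The lightest member of $\cT_k$ has measure at most $2^{-k}$, so $\min_\cW R\leq P_*\leq u$. A component $E_k\in\cE_k$ of a set $E\in\cW$ is disjoint from the other components. Exchanging it shows that
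\begin{equation}\label{eq:exchange}
  P(E_k)\leq\min\{v_k,2^{-k}\}+P(E)-P_*\qquad\text{whenever }E_k\in\cE_k.
\end{equation}
We distinguish three ranges of $m$. In the first two, the rule builds a family $V_1$ from the first $m$ examples and minimizes $\widehat R$ over $V_1$ on the other $m$. We apply Lemma~\ref{lem:select} conditionally on $V_1$, with $V_0=\emptyset$.

\medskip\noindent\emph{Case 1: $m\leq4^s$.}
Let $E'$ be the union of uniformly random members of $\cT_s,\ldots,\cT_{2s}$, and let $V_1=\cS\cup\{E'\}$. Then $\E P(E')\leq u\leq2/\sqrt m$. Apply~\eqref{eq:seen}, and Lemma~\ref{lem:select} with $P(E')$ in place of $u$ and $\Lambda=\log(m+2)$. By Jensen's inequality, the excess risk is $O(m^{-1/2}+m^{-3/4}\sqrt\Lambda+\Lambda/m)=O(m^{-1/2})$.

\medskip\noindent\emph{Case 2: $4^s<m\leq2^{20s}$.}
Let $\widehat E_k$ minimize $\widehat P$ over $\cE_k$ on the first $m$ examples. Let $V_1$ consist of $\cS$ and all sets $\bigcup_kE_k$ with $E_k\in\{\widehat E_k\}\cup\cT_k$. Then $\min_{V_1}R\leq u$, and we may take $\Lambda\lesssim s^2$. Since $s^2\lesssim2^s<\sqrt m$, the selection costs $O(m^{-1/2})$.

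Now take a minimizer of $P$ over $\cW$. By~\eqref{eq:exchange}, each of its components $E_k\in\cE_k$ satisfies $P(E_k)=v_k\leq2^{-k}$. Replace such a component by $\widehat E_k$ if $2^k\leq\sqrt m$, and by the lightest member of $\cT_k$ otherwise. The resulting set $E'$ lies in $V_1$. By Lemma~\ref{lem:fast},
\[
  \E P(E')-P_*\lesssim\sum_{k:\,2^k\leq\sqrt m}\Bigl(\frac{2^k}m+\sqrt{\frac{k2^{-k}}m}\Bigr)+\sum_{k:\,2^k>\sqrt m}2^{-k}\lesssim\frac1{\sqrt m}.
\]
Inequality~\eqref{eq:seen} completes this case.

\medskip\noindent\emph{Case 3: $m>2^{20s}$.}
Minimize $\widehat R$ over all of $\cW$ on $m$ examples, breaking ties by a fixed order. Put $\tau=2^{-5s}$ and $V=\{E\in\cW:R(E)\leq\min R+\tau\}$. We have $\log|\cW|\lesssim4^s\leq m^{1/10}$ and $m\tau^2\geq\sqrt m$. By Hoeffding's inequality, the output lies outside $V$ with probability at most $|\cW|e^{-m\tau^2/2}\lesssim m^{-1/2}$. Otherwise it is the empirical minimizer over $V$.

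Apply Lemma~\ref{lem:select} with $V_1=\{E\in V:b_E>\tau\}$ and $V_0=V\setminus V_1$. Since $|V_1|\leq1/\tau$, we may take $\Lambda\lesssim s$, and the first three terms in that lemma are $O(m^{-1/2})$. Each $E\in V_0$ satisfies $P(E)\leq P_*+2\tau$ and
\[
  |\Delta(E)|\leq|\Delta(E\cap\N)|+\sum_{k=s}^{2s}|\Delta(E\cap X_k)|.
\]
There are $e^{O(s^2)}$ possible sets $E\cap\N$, each of measure at most $2u$. By~\eqref{eq:exchange}, a nonempty set $E\cap X_k$ is a member of $\cE_k$ of measure at most $v=\min\{v_k,2^{-k}\}+2\tau$. If there are $N_k\geq1$ such members, then $0\leq v-v_k\leq2\tau$. Since $\tau\leq4^{-k}$, Lemma~\ref{lem:families} gives
\[
  v\log(2N_k)\lesssim kv+2^k\tau\lesssim k2^{-k},
  \qquad \log(2N_k)\lesssim2^k.
\]
By~\eqref{eq:max},
\[
  \E\max_{V_0}|\Delta|\lesssim\sqrt{\frac{s^22^{-s}}m}+\frac{s^2}m+\sum_{k=s}^{2s}\Bigl(\sqrt{\frac{k2^{-k}}m}+\frac{2^k}m\Bigr)\lesssim\frac1{\sqrt m}.\qedhere
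\]
\end{proof}

\begin{proposition}\label{prop:multi}
For all $n\geq1$ and $r\geq2$, we have $\epsp(n\mid\cH^r)\gtrsim\Psi(r/\sqrt n)$.
\end{proposition}

\begin{proof}
By monotonicity in $n$, we may assume that $\sqrt n\geq4^{s_0}r$. Choose $s\geq s_0$ with $4^s\leq\sqrt n<4^{s+1}$, and let $I=\{k:s\leq k\leq2s,\ 2^k\geq r\}$. Then
\begin{equation}\label{eq:scales}
  |I|\geq\min\{s+1,\,2s-\log_2r\}\geq\tfrac12\log_2(\sqrt n/r).
\end{equation}
We apply Lemma~\ref{lem:lower} with $G=\cH^2$, $q=\lfloor r/2\rfloor$, and
\[
  d_k=2^k,\qquad w_k=\frac{2^{-k}}8,\qquad\alpha_k=\frac{2^k}{10\sqrt n},\qquad
  \delta_k=\frac{w_k\alpha_k}8=\frac1{640\sqrt n}
  \qquad(k\in I).
\]
Note that $d_k^{-3/2}\leq2^{-k}/40\leq\alpha_k\leq1/10$, that $\delta_k\leq w_k$, and that $\sum_{k\in I}w_k\leq1/(4r)$.

Let $P_\theta$ spread mass $1/2$ uniformly over $[4^s]\subseteq\N$, equal $w_kQ_{\theta_k,\alpha_k}$ on $X_k$ for each $k\in I$, and put the remaining mass, which is at least $1/4$, on $x_0$. Let $D_\theta$ be the law of $((x,x),(*_{s,1},*_{s,2}))$ for $x\sim P_\theta$. As in~\eqref{eq:kl}, changing $\theta_k$ gives $n\KL\leq4nw_k\alpha_k^2=d_k/200$. This is condition~(iii).

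A concept $c=h_E\otimes h_{E'}\in C(\cW^1_s)\otimes C(\cW^2_s)$ has loss $P_\theta(E\cup E')$. Define $c_\theta$ by taking, in both factors, the component $B_{k,\theta_k}$ for $k\in I$ and $B_{k,1}$ for $k\notin I$. Its loss is
\[
  \sum_{k\in I}P_\theta(B_{k,\theta_k})\leq\sum_{k\in I}w_k\leq\frac1{4r},
\]
which gives~(i).

It remains to check~(ii). Concepts outside $C(\cW^1_s)\otimes C(\cW^2_s)$ have loss one, so~(ii) holds for them with any value of $\widehat\theta$. For $c=h_E\otimes h_{E'}$ as above, fix representations $E=\bigcup_kE_k$ and $E'=\bigcup_kE'_k$. Set $\widehat\theta_k(c)=i$ if $E_k=E'_k=B_{k,i}$, and $\widehat\theta_k(c)=1$ if there is no such $i$. Let $\ell$ be the least $k$ for which $E_k$ or $E'_k$ is a residue class, with $\ell=\infty$ if there is none. For $k\in I$ with $k<\ell$, Lemma~\ref{lem:families}(ii) gives
\[
  P_\theta\bigl((E\cup E')\cap X_k\bigr)\geq P_\theta(B_{k,\theta_k})+\delta_k\one\{\widehat\theta_k(c)\neq\theta_k\}.
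\]
If $\ell<\infty$, the residue class accounts for all the remaining scales:
\[
  P_\theta\bigl((E\cup E')\cap\N\bigr)\geq\frac{2^{-\ell}}2\geq\sum_{k\in I,\,k\geq\ell}2w_k\geq\sum_{k\in I,\,k\geq\ell}\bigl(P_\theta(B_{k,\theta_k})+\delta_k\bigr).
\]
Adding these inequalities proves~(ii). Lemma~\ref{lem:lower} now gives $\epsp(n\mid\cH^r)\gtrsim r|I|/\sqrt n$, and~\eqref{eq:scales} finishes the proof.
\end{proof}

\subsection{Direct sums of an arbitrary class}\label{sec:upper}

To show that the examples are extremal, we pass through the realizable case. If a proper rule for $C$ has expected loss at most $\varphi(m)$ on all realizable distributions, then applying it to each factor gives a proper rule for $C^r$ with realizable loss at most $r\varphi(m)$~\cite{HMW24}. The next lemma converts this into an agnostic bound. Theorem~\ref{thm:main} needs the endpoint $p=2$ with exactly one logarithm, which is the reason for the inner loop in the proof.

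\begin{lemma}\label{lem:reduction}
Let $1\leq p\leq2$ and $d,n\geq1$. Suppose that a proper rule $A$ for a class $G$ satisfies $L_{D,m}(A)\leq(d/(m+1))^{1/p}$ for all realizable $D$ and all $0\leq m\leq n$. Then $\epsp(n\mid G)\lesssim\Psi(\sqrt{d/n})$. If $p<2$, then $\epsp(n\mid G)\lesssim_p\sqrt{d/n}$.
\end{lemma}

\begin{proof}
Losses are at most one, so increasing $p$ preserves the hypothesis. We may therefore assume that $p\geq7/4$. Identify each concept with its graph in $\Z=\X\times\Y$, so that $D(h)=1-L_D(h)$. For $j\geq0$, put
\[
  \gamma_j=2^{-j},\qquad k_j=\lfloor j/3\rfloor,\qquad
  m_{j,k}=\lceil64d\,2^{pj-k/2}\rceil\quad(0\leq k\leq k_j).
\]
Then $\sum_{j<J}\sum_km_{j,k}\leq K_0d2^{pJ}$ for a universal $K_0\geq1$. Let $J\geq1$ be maximal with $K_0d2^{pJ}\leq n/2$. If there is no such $J$, then $n\lesssim d$ and the lemma is trivial. Otherwise $\gamma_J\lesssim\sqrt{d/n}$ and $J\lesssim\log(n/d)$. Split the sample into blocks $T_{j,k}$ of size $m_{j,k}$, for $j<J$, and a validation sample of size $m\geq n/2$ with empirical distribution $\widehat D$. Attach to each block an independent random seed for $A$.

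\medskip\noindent\emph{Paths.}
Fix $g_0\in G$. Round $j=0,\ldots,J-1$ starts from $g_j$ and sets $U_{k_j+1}=\Z\setminus g_j$. For $k=k_j,k_j-1,\ldots,0$, it chooses a subsequence of $T_{j,k}$, lets $h_k$ be the output of $A$ on it, and sets $U_k=U_{k+1}\cap h_k$. The round ends with $g_{j+1}=h_0$. A \emph{path} is the list of all these choices. Given the blocks and seeds, there are finitely many paths.

Let $\pi$ be the distribution on paths that, at step $(j,k)$, keeps each example $z$ independently with probability
\[
  \tfrac12\,8^{-k}\,\one\{z\in g_j\cup U_{k+1}\}.
\]
The learner knows $\pi$. For a distribution $\rho$ on paths, let $\kappa_j(\rho)$ be the divergence $\KL(\rho\|\pi)$ between the marginals on rounds $0,\ldots,j$.

\medskip\noindent\emph{A good distribution on paths.}
Fix $D$, and fix $h^*\in G$ with $D(h^*)\geq\sup_{h\in G}D(h)-\gamma_J$. Then
\begin{equation}\label{eq:optimal}
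  D(h\setminus h^*)\leq D(h^*\setminus h)+\gamma_J\qquad\text{for all }h\in G.
\end{equation}
Define $\rho^*$ in the same way as $\pi$, but with the probabilities
\[
  w(z)=\tfrac12\,\one\{z\in h^*\}\bigl(8^{-k}\one\{z\in g_j\}+\one\{z\in U_{k+1}\}\bigr).
\]
In this part of the proof, expectations are over the blocks, the seeds, and a path from $\rho^*$. We claim that
\begin{equation}\label{eq:miss}
  \E D(h^*\setminus g_j)\leq\gamma_j\qquad(0\leq j\leq J).
\end{equation}
This is clear for $j=0$. Assume it for some $j<J$, and condition on everything before step $(j,k)$. Put $\mu=\int w\,dD$. If $\mu>0$, the kept examples are $N\sim\operatorname{Bin}(m_{j,k},\mu)$ independent draws from the realizable distribution $wD/\mu$. Since $\E[1/(N+1)]\leq1/(m_{j,k}\mu)$, Jensen's inequality bounds the conditional expectation of $\int_{\Z\setminus h_k}w\,dD$ by $\mu^{1-1/p}(d/m_{j,k})^{1/p}$. This bound also holds if $\mu=0$.

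The set $U_{k+1}$ is disjoint from $g_j$, and $3k\leq j$. Hence $\E\mu\leq(8^{-k}+\gamma_j)/2\leq8^{-k}$. Using Jensen's inequality again, and $3(p-1)-1/2\geq p$, we obtain $\E\int_{\Z\setminus h_k}w\,dD\leq2^{-k}\gamma_j/8$. That is,
\begin{equation}\label{eq:step}
  8^{-k}\,\E D\bigl((h^*\cap g_j)\setminus h_k\bigr)+\E D\bigl((h^*\cap U_{k+1})\setminus h_k\bigr)\leq2^{-k}\gamma_j/4.
\end{equation}
A point of $h^*\setminus h_0$ lies either in $g_j$ or in $U_{k+1}\setminus h_k$ for some $k$. Summing~\eqref{eq:step} over $k$ therefore proves~\eqref{eq:miss} for $j+1$.

By~\eqref{eq:optimal} and~\eqref{eq:miss},
\begin{equation}\label{eq:increments}
  \E D(g_j\setminus h^*)\leq2\gamma_j,\qquad\E D(g_{j+1}\triangle g_j)\leq5\gamma_j.
\end{equation}
We also have $\E D(U_{k+1}\setminus h^*)\leq8^{k+1}\gamma_j$. For $k=k_j$, the right-hand side is at least one. For $k<k_j$, we have $U_{k+1}\subseteq h_{k+1}$, and~\eqref{eq:optimal}--\eqref{eq:step} give the bound $(2+4^k)\gamma_j$.

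We now bound the divergence by the chain rule. At step $(j,k)$, an example in $(g_j\cup U_{k+1})\setminus h^*$ contributes $-\log(1-8^{-k}/2)\leq8^{-k}$. An example in $h^*\cap U_{k+1}$ contributes at most $\frac12\log8^k\leq2k$. All other examples contribute zero. The expected contribution of the step is thus at most $m_{j,k}(10+2k)\gamma_j$. Summing over steps and rounds gives
\begin{equation}\label{eq:cost}
  \E\kappa_j(\rho^*)\lesssim d\,2^{(p-1)j}.
\end{equation}

\medskip\noindent\emph{The rule.}
Put $\lambda_j=\frac12\sqrt{d2^{pj}/n}\leq\frac12$ and $f_j=\one_{g_{j+1}}-\one_{g_j}$, and write $Df=\int f\,dD$. The rule finds a distribution $\widehat\rho$ on the support of $\pi$ that maximizes
\[
  \Phi(\rho)=\sum_{j<J}\Bigl(\E_\rho\bigl[\widehat Df_j-\lambda_j\widehat Df_j^2\bigr]-\frac{\kappa_j(\rho)}{\lambda_jm}\Bigr).
\]
It draws a path from $\widehat\rho$ and outputs $g_J\in G$.

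Since $e^{x-x^2}\leq1+x$ for $x\geq-1/2$, every fixed path satisfies
\[
  \E\exp\bigl(\lambda_jm(\widehat Df_j-\lambda_j\widehat Df_j^2-Df_j)\bigr)\leq1,
\]
where the expectation is over the validation sample. The function $f_j$ depends only on rounds $0,\ldots,j$. Apply~\eqref{eq:dv} to the marginals on those rounds, use Jensen's inequality, and sum over $j$. This gives
\[
  \E\,\E_{\widehat\rho}D(g_J)-D(g_0)\geq\E\Phi(\widehat\rho)\geq\E\Phi(\rho^*).
\]
The distribution $\rho^*$ does not depend on the validation sample. By~\eqref{eq:miss}, \eqref{eq:increments}, and~\eqref{eq:cost}, the expected excess risk is therefore at most
\[
  2\gamma_J+\sum_{j<J}\Bigl(5\lambda_j\gamma_j+\frac{\E\kappa_j(\rho^*)}{\lambda_jm}\Bigr)
  \lesssim\sqrt{\frac dn}\,\sum_{j<J}2^{-(1-p/2)j}.
\]
The last sum is at most $J$, and it is bounded in terms of $p$ when $p<2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
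Under the hypothesis of~(b), $C$ has a proper rule with realizable loss at most $2a/\sqrt{m+1}$ for every $m\geq0$. Lemma~\ref{lem:reduction} applies to $C^r$ with $p=2$ and $d=4a^2r^2$. Since $\Psi(2t)\leq2\Psi(t)$, this proves~(b). Part~(a) follows from~(b) and Propositions~\ref{prop:single} and~\ref{prop:multi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}(b)]
We may assume that $|C|\geq2$, so that $\eta=\epsp(n\mid C)\gtrsim n^{-1/2}$. Let $A$ be a proper rule with excess risk at most $2\eta$ on $n$ examples. Fix $x\in\X$, and let $D_0$ be uniform on $\{x\}\times Y_0$. Here $Y_0=\Y$ if $\Y$ is finite, and otherwise $Y_0$ is a finite set of at least $1/\eta$ labels. The losses of any two concepts under $D_0$ differ by at most $\eta$.

Let $D$ be realizable and let $1\leq m\leq n$. Put $\lambda=m/(2n)$ and $D'=\lambda D+(1-\lambda)D_0$. The excess risk of $h\in C$ under $D'$ is nonnegative and is at least $\lambda L_D(h)-\eta$. With probability at least $1/2$, at most $m$ of $n$ examples from $D'$ come from the component $D$. Conditionally on this event, $A$ has expected excess risk at most $4\eta$, and its input can be simulated from $m$ examples of $D$. We obtain a proper rule with realizable loss at most $5\eta/\lambda\leq20\eta n/(m+1)$. Now apply Lemma~\ref{lem:reduction} to $C^r$, with $p=1$ and $d=r\max\{1,20\eta n\}\lesssim r\eta n$.
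\end{proof}

\subsection{Direct sums with intermediate exponents}\label{sec:exponents}

Put $p=2\beta\in(1,2)$ and $N_k=\lceil2^{(p-1)k}\rceil$ for $k\geq1$. The domain is the disjoint union of $\{x_0\}$, $\N$, and a copy of $[N_k]\times[2]$ for each $k$. Let $\mathcal V_k$ consist of the residue classes in $\cT_k$ and the sets $\{(j,\theta_j):j\in[N_k]\}$ for $\theta\in[2]^{N_k}$. Define
\[
  \cH_\beta=\bigsqcup_{k\geq1}C(\mathcal V_k).
\]

\begin{proof}[Proof of Theorem~\ref{thm:exponents}]
Consider a realizable sample of size $m\geq1$. Any of its labels identifies $k$. If a private label occurs, output the corresponding concept, which has loss zero. Otherwise, if $2^{pk}\geq m+1$, output $h_E$ for a uniformly random $E\in\cT_k$. When the target's private label has probability $b$, this rule has expected loss at most $2^{-k}+b(1-b)^m\leq2(m+1)^{-1/p}$. If $2^{pk}<m+1$, output any consistent concept. By the usual bound for a finite class, the expected loss is at most
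\[
  \frac{1+\log|\mathcal V_k|}m\lesssim_p\frac{2^{(p-1)k}}m\lesssim(m+1)^{-1/p}.
\]
Lemma~\ref{lem:reduction} thus applies to $\cH_\beta^r$ with $d\lesssim_pr^p$. This proves the upper bound.

For the lower bound, choose $k\geq1$ with $r\leq2^k\leq2r$, and put
\[
  N=N_k,\qquad w=\frac{2^{-k}}8,\qquad\alpha=\frac14\min\Bigl\{1,\sqrt{\frac N{wn}}\Bigr\}.
\]
For $\theta\in[2]^N$, let the label under $D_\theta$ always be the common label of $C(\mathcal V_k)$. The input distribution spreads mass $1/2$ uniformly over $[2^k]\subseteq\N$, gives $(j,i)\in[N]\times[2]$ the mass $w(1-\alpha\one\{i=\theta_j\})/(2N)$, and puts the rest on $x_0$.

Apply Lemma~\ref{lem:lower} with $G=\cH_\beta$, $q=r$, $I=[N]$, $d_j=1$, and $\delta_j=w\alpha/(2N)$. Let $c_\theta$ be the concept with error set $\{(j,\theta_j):j\in[N]\}$. Set $\widehat\theta(c_\theta)=\theta$, and define $\widehat\theta$ arbitrarily elsewhere. The loss of $c_\theta$ under $D_\theta$ is at most $w/2$, and changing its $j$th coordinate adds exactly $\delta_j$. Every concept not of this form has loss at least $2^{-k}/2=4w$. This gives~(i) and~(ii). If $\theta$ and $\theta'$ differ in one coordinate, then $n\KL(D_\theta\|D_{\theta'})\leq2nw\alpha^2/N\leq1/8$, which is~(iii). Since $N/w\asymp r^p$,
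\[
  \epsp(n\mid\cH_\beta^r)\geq\frac{rw\alpha}{32}\gtrsim\min\Bigl\{1,\frac{r^\beta}{\sqrt n}\Bigr\}.\qedhere
\]
\end{proof}

\section{Conclusion}

Among classes with proper agnostic rate $n^{-1/2}$, the slowest possible direct-sum rate is $(r/\sqrt n)\log(e\sqrt n/r)$ for $2\leq r\leq\sqrt n$, and the single class $\cH$ attains it throughout this range. Its direct sum needs order $r^2$ examples to reach a small constant excess risk, whereas order $r$ suffices for both classes in~\cite{MDG26}. If only the value $\eta$ of the curve at one sample size is known, the best possible bound is $\sqrt{r\eta}$ in the range of Theorem~\ref{thm:sqrt}.

The lower bounds concern proper rules only. The gap between $\cH$ and $\cH^2$ also requires infinitely many labels, since with finitely many labels every learnable class is learned at rate $O(n^{-1/2})$ by empirical risk minimization~\cite{DSBS15}. The classes of Theorem~\ref{thm:sqrt}(a), in contrast, have finite domains and finite label spaces.

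\begin{thebibliography}{HKLM24}

\bibitem[AB07]{AB07}
J.-Y. Audibert and O. Bousquet.
Combining PAC-Bayesian and generic chaining bounds.
\emph{Journal of Machine Learning Research}, 8:863--889, 2007.

\bibitem[AHV25]{AHV25}
J. Asilis, M. M{\o}ller H{\o}gsgaard, and G. Velegkas.
Understanding aggregations of proper learners in multiclass classification.
In \emph{Algorithmic Learning Theory}, 2025. arXiv:2410.22749.

\bibitem[BLM13]{BLM13}
S. Boucheron, G. Lugosi, and P. Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[CEH+25]{CEH25}
A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang.
Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back.
arXiv:2511.12659, 2025.

\bibitem[DS14]{DS14}
A. Daniely and S. Shalev-Shwartz.
Optimal learners for multiclass problems.
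In \emph{Conference on Learning Theory}, 2014. arXiv:1405.2420.

\bibitem[DSBS15]{DSBS15}
A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz.
Multiclass learnability and the ERM principle.
\emph{Journal of Machine Learning Research}, 16, 2015. arXiv:1308.2893.

\bibitem[HKLM24]{HKLM24}
M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan.
Realizable learning is all you need.
\emph{TheoretiCS}, 2024.

\bibitem[HKST96]{HKST96}
D. Haussler, M. Kearns, H. S. Seung, and N. Tishby.
Rigorous learning curve bounds from statistical mechanics.
\emph{Machine Learning}, 25:195--236, 1996.

\bibitem[HMS25]{HMS25}
S. Hanneke, Q. Meng, and A. Shaeiri.
Representation preserving multiclass agnostic to realizable reduction.
In \emph{International Conference on Machine Learning}, PMLR 267:21995--22008, 2025.

\bibitem[HMW24]{HMW24}
S. Hanneke, S. Moran, and T. Waknine.
Open problem: Direct sums in learning theory.
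In \emph{Conference on Learning Theory}, PMLR 247:5325--5329, 2024.

\bibitem[MDG26]{MDG26}
M. More, A. Das, and D. Gupta.
A rate separation for agnostic direct sums.
arXiv:2608.06951, 2026.

\bibitem[Pab26]{Pab26}
C. Pabbaraju.
The optimal sample complexity of multiclass and list learning.
arXiv:2604.24749, 2026.

\bibitem[Tsy09]{Tsy09}
A. B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\end{thebibliography}

\end{document}
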